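# The number of non-negative random features needed for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many non-negative random features are needed to estimate the Gaussian kernel on $\mathbb R^d$ with additive error $\varepsilon$. Signed Fourier features need $O(\varepsilon^{-2})$ in every dimension, whereas known guarantees for non-negative features grow exponentially with the dimension or the squared radius of the data. We show that the optimal number is $\exp(\Theta(\min\{d,1/\varepsilon\}^{1/4}))$ whenever $\varepsilon\ge d^{-O(1)}$. For smaller $\varepsilon$ the exponent is determined up to a polylogarithmic factor. The lower bound covers biased, dependent and learned features, and rests on a dimension-free inequality for positive approximate eigenfunctions. The upper bound is attained by features supported on thin spherical shells. If the two arguments of the kernel may use different non-negative maps, the optimal number in high dimension falls to $\varepsilon^{-3}$, up to one logarithm.

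**Keywords:** Gaussian kernel, non-negative matrix factorization, Perron–Frobenius theory, positive random features.

## 1. Introduction

Random features are among the main tools for scaling kernel methods to large data sets. Each point $x$ is sent to a random vector $\phi(x)\in\mathbb R^m$, and the kernel is replaced by $\langle\phi(x),\phi(y)\rangle$. For the Gaussian kernel
$$K(x,y)=\exp(-|x-y|^2/2),$$
the Fourier features of Rahimi and Recht [16] have root mean squared error $O(m^{-1/2})$ at every pair of points, whatever the dimension. Such features can now be computed in near-linear time [15].

Several applications need the features to be non-negative. Linear attention divides by sums of estimated kernel values and becomes unstable when these can be negative [6]. The Sinkhorn algorithm for optimal transport requires a positive kernel matrix [18]. Clustering by symmetric non-negative matrix factorization approximates a kernel matrix by $HH^T$ with $H\ge0$ [7, 10].

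A substantial literature designs such features. Choromanski et al. [6] use $\exp(\langle\omega,x\rangle-|x|^2)$ with Gaussian $\omega$, which has variance $e^{4\langle x,y\rangle}-K(x,y)^2$. Likhosherstov et al. [13] asked for positive features that are also bounded, and obtained them by minimizing the variance over a family of exponentials. Later work enlarged this family [14], coupled the samples [17], or learned the map from data [20]. To our knowledge, every published guarantee on a ball of radius $R$ in $\mathbb R^d$ grows exponentially with $\min\{d,R^2\}$. The general bound of Abbasi, Klingler and Netzer [1] on approximate completely positive rank grows with the number of points and the $\ell_1$ norms of the factors.

Much less is known in the other direction. The optimality results of [13, 14, 17] hold within prescribed families of estimators. Charikar's triangle inequality [4] shows that $K$ is not the collision probability of a hash function, but does not apply to real-valued features. It has thus remained open whether any non-negative feature map enjoys a dimension-free polynomial guarantee like that of Fourier features.

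In this paper we answer this question. A dimension-free guarantee exists, but a polynomial one does not. In high dimension, the optimal numbers of features are as follows.

| Estimator | Number of features |
|---|---|
| Signed features (classical) | $\Theta(\varepsilon^{-2})$ |
| $\langle\phi(x),\phi(y)\rangle$ with $\phi\ge0$ (Theorem 2) | $\exp(\Theta(\varepsilon^{-1/4}))$ |
| $\langle\phi(x),\psi(y)\rangle$ with $\phi,\psi\ge0$ (Theorem 3) | $\widetilde\Theta(\varepsilon^{-3})$ |

We also find the dependence on the dimension. For every fixed $A\ge1$, a single non-negative map achieves error $d^{-A}$ on all of $\mathbb R^d$ with $\exp(\Theta(d^{1/4}))$ features, and no fewer.

Section 2 defines the problem and describes two constructions. Section 3 explains the obstruction created by non-negativity. Section 4 states the bounds, and Section 5 discusses their scope. All proofs are collected in the Appendix.

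## 2. Methods and constructions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an $L^2$ norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

A random feature map is a jointly measurable random function $\phi:\mathbb R^d\to\mathbb R^m$. Its coordinates may be dependent, and it may be deterministic. A pair of such maps has *accuracy* $\varepsilon$ if
$$E\big(\langle\phi(x),\psi(y)\rangle-K(x,y)\big)^2\le\varepsilon^2\qquad\text{for all }x,y\in\mathbb R^d .$$
Let $m_1(d,\varepsilon)$ be the least $m$ for which this is possible with $\phi=\psi\ge0$. Let $m_2(d,\varepsilon)$ be the least $m$ when $\phi,\psi\ge0$ may differ.

Any pair of accuracy $\varepsilon$, signed or not, satisfies
$$m\ge 1/(4\varepsilon^2). \tag{2.1}$$
Indeed, the kernel matrix of $2m$ increasingly distant points tends to the identity, whose squared Frobenius distance from matrices of rank $m$ is $m$. Hence $4m^2\varepsilon^2\ge m$.

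### 2.1 Shell features

A *profile* is a bounded, compactly supported function $f\ge0$ on $\mathbb R^n$ with $\int f^2=1$. If its support has volume $v$, define
$$Q(f)=v\sup f^2,\qquad K_f(x,y)=\int f(x-z)f(y-z)\,dz .$$
Given $\theta\in(0,1)$, let $\Pi$ be a Poisson process on $\mathbb R^n$ of intensity $\theta/v$, and put
$$F(x)=\sqrt{v/\theta}\,\max_{z\in\Pi}f(x-z). \tag{2.2}$$

**Lemma 1.** *For all $x,y$ we have $0\le F(x)F(y)\le Q(f)/\theta$ and $|E F(x)F(y)-K_f(x,y)|\le2\theta$.*

Our profile is a spherical shell. Let $n\ge6$ and $\rho_0=\frac12\sqrt{(n-1)(n-3)}$. For an integer $k\ge1$ and a width $0<L\le\rho_0/10$, define
$$f(z)=\frac{h(|z|)}{|\mathbb S^{n-1}|^{1/2}\,|z|^{(n-1)/2}},\qquad h(\rho)\propto\cos^{2k}\!\Big(\frac{\rho-\rho_0}{L}\Big)\mathbf 1\Big\{|\rho-\rho_0|\le\frac{\pi L}2\Big\}, \tag{2.3}$$
with $\int h^2=1$. The features are
$$\phi_j(x)=m^{-1/2}F_j\big(\sqrt{S_j}\,W_jx\big),\qquad j=1,\dots,m, \tag{2.4}$$
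where all the $F_j,S_j,W_j$ are independent. Each $F_j$ is a copy of (2.2), and each $S_j$ is a copy of the random scale in Lemma 4 below. If $d\le n$, then $W_j$ pads its input with zeros. Otherwise it is an $n\times d$ matrix of independent $N(0,1/n)$ entries.

The use of a random projection followed by randomly placed centers comes from the ball-carving hash of Andoni and Indyk [2]. The shell and the law of its scale are what produce our rate.

### 2.2 Paired features

With two maps, a different construction is available. It uses the standard device of coupling many densities through one Poisson process (see [12]). Let $p_x$ be the density of $N(x,I/4)$, so that $\int\sqrt{p_xp_y}=K(x,y)$. Let $\Pi$ be a Poisson process of intensity $\theta$ on $\mathbb R^d\times(0,\infty)$. With $\tau=t/p_x(z)$, put
$$u_x(z,t)=\tau^{-1/2}e^{-\tau}\mathbf 1\{\tau\ge\theta^2\},\qquad v_x(z,t)=\tau^{1/2}e^{-\tau},$$
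$$U(x)=\theta^{-1/2}\sum_{\Pi}u_x,\qquad V(x)=\theta^{-1/2}\sum_\Pi v_x. \tag{2.5}$$
The map $\phi$ lists $m/2$ independent copies of $(U,V)$, multiplied by $\sqrt{2/m}$. The map $\psi$ lists the same copies in the order $(V,U)$.

## 3. Motivation and connection with Perron–Frobenius theory

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\mathcal L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck operator, and set $\mathcal A=-\mathcal L/n$. Suppose $\xi,\xi'$ are jointly Gaussian, each with law $\gamma$, and have cross-covariance $e^{-s/n}I$. Mehler's formula [3] gives $Eg(\xi)g(\xi')=\langle g,e^{-s\mathcal A}g\rangle$ for $g\in L^2(\gamma)$. A direct computation gives
$$EK(\xi,\xi')=\big(1+2(1-e^{-s/n})\big)^{-n/2}=e^{-s}+O(1/n),\qquad 0\le s\le2. \tag{3.1}$$
Comparing the two shows that the coordinates of an accurate feature map must behave like eigenfunctions of $\mathcal A$ with eigenvalue $1$.

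Such an eigenfunction is orthogonal to the constant function. Orthogonal non-negative functions have disjoint supports, so it cannot be non-negative. For an approximate eigenfunction with values in $[a,b]$, this argument only bounds the relative residual below by $a/b$. The next lemma replaces this ratio by an inverse power of its logarithm.

**Lemma 2.** *Let $0<a\le b$, and let $g:\mathbb R^n\to[a,b]$ be smooth, with each derivative bounded. For every $\lambda>0$,*
$$\|\mathcal Lg+\lambda g\|_{L^2(\gamma)}\ \ge\ \frac{\lambda\,\|g\|_{L^2(\gamma)}}{10\,(1+\log(b/a))^2}.$$

As in the gradient estimates of Cheng and Yau [5], the proof applies Bochner's formula to $\log g$. We integrate the formula against the weight $g^2\log(b/g)$, which removes the dimension and requires only $L^2$ control of the residual.

The lemma explains the exponent $1/4$. Kernel error $\varepsilon$ corresponds to a residual of order $\sqrt\varepsilon$. Adding $\sqrt{\varepsilon/m}$ to each of $m$ features does not increase this order, so we may take $b/a$ of order $\sqrt{m/\varepsilon}$. The lemma then forces $\sqrt\varepsilon\gtrsim\log^{-2}(m/\varepsilon)$.

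## 4. The optimal number of features

### 4.1 Lower bound

The lower bound needs only a first moment of the error, and only on a ball.

**Theorem 1.** *Let $\phi:\mathbb R^d\to[0,\infty)^m$ be a random feature map with*
$$E\,|\langle\phi(x),\phi(y)\rangle-K(x,y)|\le\varepsilon\qquad\text{whenever }|x|,|y|\le R.$$
*Then $\log(2m)\ge c\min\{d,R^2,1/\varepsilon\}^{1/4}$.*

### 4.2 Accuracy of the shell features

Let $\sigma_1$ be the first coordinate of a uniform point on $\mathbb S^{n-1}$, and put $G_r(\lambda)=E\cos(r\sqrt\lambda\,\sigma_1)$. Let $X\sim\chi^2_n$. Let $Y=|\omega|^2$, where $\omega$ has density $|\hat f|^2$ and $\hat f$ is the unitary Fourier transform of the shell. By rotation invariance, for $x,y\in\mathbb R^n$, $r=|x-y|$ and $s>0$,
$$K(x,y)=EG_r(X),\qquad K_f(\sqrt s\,x,\sqrt s\,y)=EG_r(sY). \tag{4.1}$$

We therefore want $SY$ to imitate $X$. The first step shows that the shell is an approximate eigenfunction of the Laplacian, with a residual that can be of order $L^{-2}$.

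**Lemma 3.** *The profile (2.3) satisfies $Q(f)\le(4k+1)e^{CL}$ and*
$$\big(E(Y-1)^{2k}\big)^{1/(2k)}\le(2k/L)^2+CL/n .$$

The relative fluctuations of $X$ have order $n^{-1/2}$. Once those of $Y$ are smaller, which happens at $L\asymp n^{1/4}$ for fixed $k$, a random scale can make up the difference.

**Lemma 4.** *Let $n\ge2304k$ and $B=\sqrt{kn}$. Suppose $E(Y-1)^{2k}\le(24B)^{-2k}$. There is a finitely supported random variable $S\in[n/2,3n/2]$, independent of $Y$, such that*
$$E(SY)^j=EX^j\qquad\text{for }0\le j\le2k-1.$$
*Moreover, $E(SY-n)^{2k}$ and $E(X-n)^{2k}$ are both at most $(25B)^{2k}$.*

The next lemma turns matching moments into an error bound that is uniform over all distances.

**Lemma 5.** *Let $n\ge4k+3$. For every $r\ge0$ there is a polynomial $T_r$ of degree at most $2k-1$ with*
$$|G_r(\lambda)-T_r(\lambda)|\le\big(8|\lambda-n|/n\big)^{2k}\qquad\text{for all }\lambda\ge0 .$$

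These lemmas and Theorem 1 give our main result.

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1/4$. Put $D=\min\{d,1/\varepsilon\}$ and $\kappa=\log(1/\varepsilon)/\log D$. Then*
$$cD^{1/4}\le\log m_1(d,\varepsilon)\le C\kappa^3D^{1/4}.$$

If $d\ge1/\varepsilon$, then $\kappa=1$ and $m_1=\exp(\Theta(\varepsilon^{-1/4}))$. Equivalently, the best dimension-free error with $m$ non-negative features has order $1/\log^4m$. More generally, if $\varepsilon\ge d^{-A}$ with $A\ge1$, then $\kappa\le A$, and the two bounds agree up to a constant depending on $A$.

### 4.3 Two feature maps

**Theorem 3.** *Let $0<\varepsilon\le1/4$. For every $d$ we have $m_2(d,\varepsilon)\le C\varepsilon^{-3}$. If $d\ge\varepsilon^{-2}$, then*
$$m_2(d,\varepsilon)\ge \frac{c\,\varepsilon^{-3}}{\log(1/\varepsilon)}.$$

The two maps of Section 2.2 differ only by a permutation of coordinates. In matrix terms, replacing $HH^T$ by $HPH^T$, with $P$ a fixed symmetric permutation matrix, reduces the number of columns from superpolynomial to cubic. Even two maps cannot reach the Fourier rate.

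### 4.4 Application to factorization of kernel matrices

The obstruction persists when the features are fitted to a known finite data set.

**Corollary 1.** *Let $d,\varepsilon,D,\kappa$ be as in Theorem 2.*

*(a) The Gaussian kernel matrix of any $N\ge2$ points in $\mathbb R^d$ is within $\varepsilon$, entrywise, of a matrix $HH^T$ in which $H\ge0$ has at most $\exp(C\kappa^3D^{1/4})\log N$ columns.*

*(b) If $d\ge1/\varepsilon$, there are $N$ points with $\log N\le C\varepsilon^{-1}\log(1/\varepsilon)$ for which every $H\ge0$ achieving this error has at least $\frac12\exp(c\varepsilon^{-1/4})$ columns.*

For the points in (b), Fourier features give a signed factor with only $O(\varepsilon^{-3}\log(1/\varepsilon))$ columns.

## 5. Discussion

Non-negative features for the Gaussian kernel can avoid all dependence on the dimension and the radius, but a single map must then have superpolynomial size in $1/\varepsilon$. Since Theorem 1 places no restriction on the form of the map, neither better sampling nor training removes this cost in the worst case.

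Our error is additive. Multiplying the features by $e^{|x|^2/2}$ transfers the results to the softmax kernel $e^{\langle x,y\rangle}$, with error measured in units of $e^{(|x|^2+|y|^2)/2}$. The lower bounds also hold for relative error because $K\le1$, but the upper bounds give no relative guarantee for very small kernel values. We count features only. The constants are large, and we make no claim about evaluation time.

Three finer questions remain: the correct power of $\kappa$ in Theorem 2, the logarithm in Theorem 3, and whether the dependence on $R$ in Theorem 1 is sharp when $R^2\ll\min\{d,1/\varepsilon\}$.

## 6. Appendix

We use the moment formula for a Poisson process $\Pi$ of intensity $\nu$ (see [11]). For non-negative functions $h_1,\dots,h_l$,
$$E\prod_{i=1}^l\sum_\Pi h_i=\sum_{\pi}\prod_{I\in\pi}\Big(\nu\int\prod_{i\in I}h_i\Big), \tag{6.1}$$
where $\pi$ ranges over the partitions of $\{1,\dots,l\}$.

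### 6.1 Proof of Lemma 1

The first claim follows from the definition of $F$. Bounding each maximum by a sum and applying (6.1) gives
$$EF(x)F(y)\le K_f(x,y)+\frac\theta v\Big(\int f\Big)^2\le K_f(x,y)+\theta,$$
where the last step is the Cauchy–Schwarz inequality.

The set of $z$ for which $f(x-z)$ or $f(y-z)$ is non-zero has volume $v'\le2v$. The event that it contains exactly one point of $\Pi$ contributes $e^{-\theta v'/v}K_f(x,y)$ to the expectation. Since $K_f\le1$, this is at least $K_f(x,y)-2\theta$. ∎

### 6.2 Proof of Lemma 2

Rescale $g,a,b$ so that $\|g\|=1$, and put $\Lambda=1+\log(b/a)$. In this proof $E$ denotes expectation under the probability measure $g^2d\gamma$. Define
$$u=\log g,\qquad w=\frac{|\nabla u|^2}{\lambda},\qquad \eta=1+\frac{\mathcal Lg}{\lambda g},\qquad q=w-1+\eta,\qquad v=\log b-u .$$
Then $0\le v\le\Lambda$. With $\delta=(E\eta^2)^{1/2}$, we must show that $\delta\ge1/(10\Lambda^2)$.

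The operator $\mathcal M=\mathcal L+2\nabla u\cdot\nabla$ satisfies
$$E[h_1\mathcal Mh_2]=-E[\nabla h_1\cdot\nabla h_2]$$
for smooth functions whose derivatives grow at most polynomially. All functions below are of this kind. The chain rule gives
$$\mathcal Lu=\lambda(\eta-1-w),\qquad \mathcal Mu=\lambda q .$$
Hence $Eq=0$, and so $Ew=1-E\eta\ge1-\delta$. Moreover, $E[vq]=\lambda^{-1}E[v\mathcal Mu]=Ew$. By Cauchy–Schwarz,
$$(Eq^2)^{1/2}\ge(1-\delta)/\Lambda . \tag{6.2}$$

We next bound $Eq^2$ from above. Bochner's formula for $\mathcal L$ [3] states that
$$\tfrac12\mathcal L|\nabla u|^2-\nabla u\cdot\nabla\mathcal Lu=\|\nabla^2u\|_F^2+|\nabla u|^2\ge0 .$$
Substituting $\mathcal Lu=\lambda(\eta-1-w)$ yields
$$\tfrac12\mathcal Mw\ge\nabla u\cdot\nabla\eta .$$
Multiply by $v\ge0$ and take expectations. The two sides become
$$\tfrac12E[v\mathcal Mw]=\tfrac12E[w\mathcal Mv]=-\tfrac\lambda2E[wq]$$
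and
$$E[v\nabla u\cdot\nabla\eta]=E[\nabla u\cdot\nabla(v\eta)]+E[\eta|\nabla u|^2]=-\lambda E[v\eta q]+\lambda E[\eta w].$$
Thus $E[wq]\le2E[v\eta q]-2E[\eta w]$. Inserting $w=q+1-\eta$ and using $Eq=0$, we get
$$Eq^2\le E[(2v-1)\eta q]-2E\eta+2\delta^2\le2\Lambda\delta\,(Eq^2)^{1/2}+2\delta+2\delta^2 .$$
The first term on the right is at most $\frac12Eq^2+2\Lambda^2\delta^2$. Therefore
$$Eq^2\le4\Lambda^2\delta^2+4\delta+4\delta^2 .$$
If $\delta<1/(10\Lambda^2)$, this gives $Eq^2\le0.48/\Lambda^2$, whereas (6.2) gives $Eq^2\ge0.81/\Lambda^2$. This contradiction proves the lemma. ∎

### 6.3 Proof of Theorem 1

Let $n=\lfloor\min\{d,R^2/4,1/\varepsilon\}\rfloor$ and restrict $\phi$ to $\mathbb R^n$. We may assume that $n$ exceeds a large constant, since otherwise the claim holds for small $c$.

*Truncation.* Let $a_x=\max\{1,|\phi(x)|\}$. Define $\bar\phi(x)=\phi(x)/a_x$ for $|x|\le R$, and $\bar\phi(x)=0$ otherwise. Then $\bar\phi\ge0$ and $|\bar\phi|\le1$. For $x,y$ in the ball,
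$$0\le\langle\phi(x),\phi(y)\rangle-\langle\bar\phi(x),\bar\phi(y)\rangle\le a_xa_y-1\le\tfrac12(a_x^2+a_y^2)-1 .$$
The hypothesis at $x=y$ gives $Ea_x^2\le1+\varepsilon$. Consequently,
$$|E\langle\bar\phi(x),\bar\phi(y)\rangle-K(x,y)|\le2\varepsilon\le2/n .$$
By Chebyshev's inequality, $\gamma(|x|>R)\le P(\chi_n^2>4n)\le2/(9n)$.

*An approximate eigenfunction.* For random vector-valued functions use the norm $\|g\|^2=E\sum_j\int g_j^2\,d\gamma$, and let $\mathcal A$ act on each coordinate. The preceding bounds and (3.1) give
$$\langle\bar\phi,e^{-s\mathcal A}\bar\phi\rangle=e^{-s}+O(1/n),\qquad s=0,1,2 .$$
Put $g^0=e^{-\mathcal A}\bar\phi$. Expanding squares gives
$$\|g^0\|^2=e^{-2}+O(1/n),\qquad\|(e^{-\mathcal A}-e^{-1})\bar\phi\|^2=O(1/n).$$
For $t\ge0$ we have $|e^{t-1}-1|\ge|t-1|/e$, and hence $|t-1|e^{-t}\le e\,|e^{-t}-e^{-1}|$. Since $\mathcal A$ is self-adjoint and non-negative, the spectral theorem gives $\|(\mathcal A-1)g^0\|^2=O(1/n)$.

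*Conclusion.* Let $g_j=g_j^0+(mn)^{-1/2}$. The added constant vector has squared norm $1/n$ and is annihilated by $\mathcal A$. Thus
$$\|(\mathcal A-1)g\|^2\le C/n,\qquad\|g\|^2\ge\|g^0\|^2\ge1/10 .$$
By Mehler's formula, every realization of every $g_j$ is smooth, has bounded derivatives, and takes values in $[(mn)^{-1/2},2]$. Apply Lemma 2 to each with $\lambda=n$. Squaring, summing over $j$ and taking expectations yields
$$\frac Cn\ge\frac{1}{1000\,\big(1+\log(2\sqrt{mn})\big)^4}.$$
Since $\log n=o(n^{1/4})$, we obtain $\log m\ge cn^{1/4}$. ∎

### 6.4 Proof of Lemma 3

Let $\rho_\pm=\rho_0\pm\pi L/2$. The mean of $\cos^{4k}$ over a period is $\binom{4k}{2k}2^{-4k}\ge1/(4k+1)$. Hence $\pi L\sup h^2\le4k+1$. Since $\rho_-\ge\rho_0/2\ge n/8$,
$$Q(f)\le\pi L\,(\sup h^2)\,(\rho_+/\rho_-)^{n-1}\le(4k+1)e^{CL}.$$

The correspondence $h\mapsto f$ in (2.3) is an $L^2$ isometry. Under it, $-\Delta-1$ becomes
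$$\mathcal H=-\frac{d^2}{d\rho^2}+V_0,\qquad V_0(\rho)=\frac{\rho_0^2}{\rho^2}-1 .$$
The function $h$ vanishes to order $2k$ at $\rho_\pm$, so it has $2k$ weak derivatives in $L^2$. Plancherel's theorem gives $E(Y-1)^{2k}=\|\mathcal H^kh\|^2$.

For $p\le2k$ and $g$ supported in $[\rho_-,\rho_+]$, define
$$\|g\|_{(p)}=\max_{0\le i\le p}\,(L/2k)^i\|g^{(i)}\| .$$
On its support, $h$ is one full period of a trigonometric polynomial with frequencies at most $2k/L$. Parseval's identity therefore gives $\|h\|_{(2k)}\le1$.

On $[\rho_-,\rho_+]$ we have $|V_0|\le CL/\rho_0$, and $|V_0^{(i)}|\le4(i+1)!\,(2/\rho_0)^i$ for $i\ge1$. Also $\binom li i!\le(2k)^i$ for $l\le2k$. The Leibniz rule yields
$$\|V_0g\|_{(p)}\le\Big(\frac{CL}{\rho_0}+4\sum_{i\ge1}(i+1)\Big(\frac{2L}{\rho_0}\Big)^i\Big)\|g\|_{(p)}\le\frac{CL}n\|g\|_{(p)} .$$
For $p\ge2$ it follows that
$$\|\mathcal Hg\|_{(p-2)}\le\big((2k/L)^2+CL/n\big)\|g\|_{(p)} .$$
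Applying this $k$ times, starting from $h$, proves the lemma. ∎

### 6.5 Proof of Lemma 4

Let $\mathcal P_j$ be the real polynomials in $s$ of degree at most $j$, with $\|q\|^2=Eq(X)^2$. The orthonormal polynomials $p_i$ for this norm are rescaled Laguerre polynomials. With $\beta_i=\sqrt{i(i+n/2-1)}$, they satisfy [19, Section 5.1]
$$sp_i'=ip_i+\beta_ip_{i-1},\qquad(s-n)p_i=2\beta_{i+1}p_{i+1}+4ip_i+2\beta_ip_{i-1}.$$
For $i\le k$, both $i$ and $\beta_i$ are at most $B$. Hence
$$\|sq'\|\le2B\|q\|\quad(q\in\mathcal P_k),\qquad\|(s-n)q\|\le8B\|q\|\quad(q\in\mathcal P_{k-1}). \tag{6.3}$$
Iterating the second inequality gives $E(X-n)^{2k}\le(8B)^{2k}$.

*Inverting multiplication by $Y$.* On $\mathcal P_{2k}$ define
$$\|P\|_*=\inf\Big\{\sum_a\|q_a\|\,\|r_a\|:\ P=\sum_aq_ar_a,\ \ q_a,r_a\in\mathcal P_k\Big\}.$$
This is a norm, because $E|P(X)|\le\|P\|_*$. By (6.3) and the product rule, the operator $\mathcal D=s\,d/ds$ has norm at most $4B$. For $j\le2k$, the operator
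$$s^j\frac{d^j}{ds^j}=\mathcal D(\mathcal D-1)\cdots(\mathcal D-j+1)$$
therefore has norm at most $(6B)^j$. Define
$$(\mathcal TP)(s)=EP(sY)=\sum_{j=0}^{2k}\frac{E(Y-1)^j}{j!}\,s^jP^{(j)}(s).$$
The hypothesis gives $E|Y-1|^j\le(24B)^{-j}$ for $j\le2k$. Thus $\|\mathcal T-I\|\le e^{1/4}-1<1/3$. By the Neumann series, $\mathcal T$ is invertible and $\|\mathcal T^{-1}-I\|\le1/2$.

Put $\ell(P)=E(\mathcal T^{-1}P)(X)$. Then $\ell(1)=1$, and for $q,r\in\mathcal P_k$,
$$\ell(q^2)\ge\tfrac12\|q\|^2,\qquad|\ell(qr)|\le\tfrac32\|q\|\,\|r\|. \tag{6.4}$$

*Realizing $\ell$ by a distribution.* We use the spectral construction of Gauss quadrature [8]. Give $\mathcal P_{k-1}$ the inner product $\langle q,r\rangle_\ell=\ell(qr)$. Define the self-adjoint operator $J$ by $\langle Jq,r\rangle_\ell=\ell(sqr)$. Since $J^i1=s^i$ for $i\le k-1$,
$$\langle1,J^j1\rangle_\ell=\ell(s^j)\qquad\text{for }j\le2k-1 .$$
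Let $S$ be independent of $Y$, with law the spectral measure of $J$ at the unit vector $1$. For $P\in\mathcal P_{2k-1}$ we have $\mathcal TP\in\mathcal P_{2k-1}$, so
$$EP(SY)=E(\mathcal TP)(S)=\ell(\mathcal TP)=EP(X).$$

By (6.3) and (6.4), $|\ell((s-n)q^2)|\le24B\,\ell(q^2)$ on $\mathcal P_{k-1}$. Every eigenvalue of $J$ thus lies within $24B\le n/2$ of $n$. Finally, writing $SY-n=(S-n)+S(Y-1)$ and using $n\le B^2$,
$$\big(E(SY-n)^{2k}\big)^{1/(2k)}\le24B+\frac{3n}{48B}\le25B .$$
∎

### 6.6 Proof of Lemma 5

Write
$$\Omega_n(z)=E\cos(z\sigma_1)=\sum_{i\ge0}\frac{(-z^2/4)^i}{i!\,(n/2)_i},$$
where $(\cdot)_i$ is the rising factorial. Fix $1\le j\le2k$ and put $z=r\sqrt\lambda$. Termwise differentiation gives $G_r^{(j)}(\lambda)=(-r^2/4)^j\,\Omega_{n+2j}(z)/(n/2)_j$. Hence
$$\lambda^j|G_r^{(j)}(\lambda)|\le(2n)^{-j}z^{2j}|\Omega_{n+2j}(z)|. \tag{6.5}$$

The function $\Omega_{n+2j}$ is the characteristic function of the density
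$$p(t)=(1-t^2)^a/I_a\ \text{ on }[-1,1],\qquad a=\frac{n+2j-3}2,\qquad I_a=\int_{-1}^1(1-t^2)^a\,dt .$$
Our assumption on $n$ gives $2j\le a\le n$. The derivatives of $p$ of order below $2j$ vanish at $\pm1$, so integration by parts gives $z^{2j}|\Omega_{n+2j}(z)|\le\int|p^{(2j)}|$.

By induction, $p^{(2j)}=(1-t^2)^{a-2j}P(t)/I_a$, where $P$ has degree $2j$ and leading coefficient $2a(2a-1)\cdots(2a-2j+1)$. Integrating by parts again,
$$\int p^{(2j)}P=\int pP^{(2j)}\le(2j)!\,(2a)^{2j}.$$
Since $I_{s-1}/I_s=1+1/(2s)\le2$ for $s\ge1$, Cauchy–Schwarz yields
$$\Big(\int|p^{(2j)}|\Big)^2\le\frac{I_{a-2j}}{I_a}\int p^{(2j)}P\le(2j)!\,(4a)^{2j}\le\big(j!\,(8n)^j\big)^2 .$$
Together with (6.5), this proves $\lambda^j|G_r^{(j)}(\lambda)|\le4^jj!$. The same bound is trivial for $j=0$.

Let $T_r$ be the Taylor polynomial of $G_r$ at $n$, of degree $2k-1$. For $\lambda\ge n/2$, the claim follows from the Lagrange remainder. For $0\le\lambda<n/2$,
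$$|G_r(\lambda)|+|T_r(\lambda)|\le1+\sum_{j<2k}4^j\le4^{2k}\le(8|\lambda-n|/n)^{2k}.$$
∎

### 6.7 Proof of Theorem 2

The lower bound follows from Theorem 1 with $R^2=d$, since $m_1\ge4$ by (2.1).

For the upper bound, let $C_0$ be a large universal constant and set
$$k=\lceil4\kappa\rceil,\qquad n=\lceil C_0\max\{D,k^7\}\rceil,\qquad L=14k^{5/4}n^{1/4},\qquad\theta=\varepsilon/8 .$$
For large $C_0$ we have $L\le\rho_0/10$ and
$$\sqrt{kn}\,\Big(\Big(\frac{2k}L\Big)^2+\frac{CL}n\Big)=\frac1{49}+14C\Big(\frac{k^7}n\Big)^{1/4}\le\frac1{24}.$$
By Lemma 3, Lemma 4 applies. Let $S$ be the scale it provides, and consider the features (2.4). Their bias has three sources.

First, the Poisson construction contributes at most $2\theta=\varepsilon/4$, by Lemma 1 applied conditionally on $S_j,W_j$.

Second, Lemma 4 gives $ET_r(SY)=ET_r(X)$. By Lemma 5, for every $r$ and large $C_0$,
$$|EG_r(SY)-EG_r(X)|\le2\Big(\frac{40000\,k}{n}\Big)^k\le n^{-k/2}\le D^{-2\kappa}=\varepsilon^2\le\frac\varepsilon4 .$$
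By (4.1), this bounds the difference between the averaged shell kernel and the Gaussian kernel on $\mathbb R^n$.

Third, the projection contributes only if $d>n$. In that case $D=1/\varepsilon$ and $n\ge C_0/\varepsilon$. With $t=|x-y|^2/2$ and $a=n/2$, we have $EK(W_jx,W_jy)=(1+t/a)^{-a}$. Using $0\le t-a\log(1+t/a)\le t^2/(2a)$ and $(1+t/a)^a\ge(1+t/2)^2\ge t^2/4$, we get
$$0\le(1+t/a)^{-a}-e^{-t}\le(1+t/a)^{-a}\frac{t^2}{2a}\le\frac4n\le\frac\varepsilon4 .$$

The total bias is at most $3\varepsilon/4$. The estimate is an average of $m$ independent terms in $[0,8Q(f)/\varepsilon]$. Its standard deviation is therefore at most $\varepsilon/4$ when $m=\lceil(32Q(f)/\varepsilon^2)^2\rceil$, which gives accuracy $\varepsilon$. Finally,
$$\log Q(f)\le Ck^{5/4}n^{1/4}\le C\kappa^3D^{1/4},\qquad\log(1/\varepsilon)=\kappa\log D\le4\kappa D^{1/4}.$$
Hence $\log m\le C\kappa^3D^{1/4}$. ∎

### 6.8 Proof of Theorem 3

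**Upper bound.** Use (2.5) with $\theta=\varepsilon/8$. We have $v_x\le1$, and the substitution $t=\tau p_x(z)$ gives
$$\int u_x\le\sqrt\pi,\qquad\int v_x=\sqrt\pi/2,\qquad\int u_x^2\le1+2\log(1/\theta).$$
If the indicator in $u_x$ is omitted, integration over $t$ gives
$$\int u_xv_y=\int\sqrt{p_xp_y}\,\frac{p_x}{p_x+p_y}\,dz,\qquad\int u_x^2v_y^2=\int\frac{p_x^2}{2(p_x+p_y)}\,dz\le\frac12 .$$
In that case $\int(u_xv_y+v_xu_y)=K(x,y)$. Restoring the indicator lowers each of these two terms by at most $\int_0^{\theta^2}\tau^{-1/2}d\tau=2\theta$. By (6.1), the variable $Z=U(x)V(y)+V(x)U(y)$ therefore satisfies
$$-4\theta\le EZ-K(x,y)\le\pi\theta .$$

Now apply (6.1) to $u_x,u_x,v_y,v_y$. The partition with one block contributes at most $\theta/2$. Every other partition contributes $O(\theta^2\log(1/\theta))$, because a block has integral $O(1)$ unless it contains both copies of $u_x$. Hence $EZ^2\le C/\theta$. Averaging $O(\varepsilon^{-3})$ independent copies of $Z$ gives accuracy $\varepsilon$.

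**Lower bound.** We may assume $\varepsilon\le1/400$. Let $n=\lfloor(400\varepsilon)^{-2}\rfloor\le d$, work in $\mathbb R^n$, and write $\hat K(x,y)=\langle\phi(x),\psi(y)\rangle$. Let $\xi,\zeta$ be independent standard Gaussian vectors. Choose finitely many centers $c_i$, and put
$$x_i=c_i+\xi/\sqrt n,\qquad y_i=c_i+\zeta/\sqrt n .$$
With enough centers, sufficiently far apart, the average of $EK(x_i,y_{i'})$ over all pairs $(i,i')$ is at most $\varepsilon$.

For a given realization of the maps, ignore any feature $j$ for which all the $\phi_j(x_i)$, or all the $\psi_j(y_i)$, vanish almost surely. Since $0\le\phi_j\psi_j\le\hat K$, the other features are square integrable in $\xi$ and $\zeta$, for almost every realization. Put
$$a_{ij}=E_\xi\phi_j(x_i),\qquad b_{ij}=E_\zeta\psi_j(y_i),$$
and let $\bar a_j,\bar b_j$ be their averages over $i$. Accuracy gives $E\sum_j\bar a_j\bar b_j\le2\varepsilon$.

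*Choosing a center.* Let $T=8m/n$. Call $j$ *heavy* for $i$ if $a_{ij}>T\bar a_j$, and *light* otherwise. For a uniformly random $i$, the expected number of heavy features is at most $m/T$. The expectation of $\sum_{j\text{ light}}a_{ij}b_{ij}$ is at most $2T\varepsilon$. Three applications of Markov's inequality give a realization and a center such that
$$E_{\xi,\zeta}\big(\hat K(x_i,y_i)-K(x_i,y_i)\big)^2\le4\varepsilon^2,\quad\#\{\text{heavy }j\}\le\frac n2,\quad\sum_{j\text{ light}}w_j\le8T\varepsilon, \tag{6.6}$$
where $w_j=a_{ij}b_{ij}$. Fix them. From now on, expectations and $L^2$ norms are over $\xi,\zeta$ at this center.

*The light features must contribute.* Put $\mathbf u_j=E[\xi\phi_j]$ and $\mathbf v_j=E[\zeta\psi_j]$, and let
$$M=\sum_j\mathbf u_j\mathbf v_j^T=E[\hat K\,\xi\zeta^T].$$
A Gaussian integral gives $E[K\xi\zeta^T]=\alpha I$, with
$$\alpha=\frac{(1+2/n)^{-n/2}}{n+2}\ge\frac1{9n}.$$
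The entries of $\xi\zeta^T$ are orthonormal, so Bessel's inequality and (6.6) give $\|M-\alpha I\|_F\le2\varepsilon$. Let $P$ project onto the orthogonal complement of the heavy vectors $\mathbf u_j$. Its rank is at least $n/2$, so
$$\sum_{j\text{ light}}|\mathbf u_j||\mathbf v_j|\ge\operatorname{tr}(PM)\ge\frac1{18}-2\varepsilon\sqrt n\ge\frac1{20}. \tag{6.7}$$

*Bounding their contribution.* We use the level-one inequality, with its entropy proof (compare [9]). Let $g\ge0$ with $Eg=1$, and put $\mathbf t=E[\xi g]$. Non-negativity of the relative entropy of $g\,d\gamma$ with respect to $N(\mathbf t,I)$, followed by Jensen's inequality, gives
$$|\mathbf t|^2/2\le E[g\log g]\le2\log\|g\| .$$
If $w_j=0$, then $|\mathbf u_j||\mathbf v_j|=0$. Otherwise, apply this inequality to $\phi_j/a_{ij}$ and $\psi_j/b_{ij}$, and use the arithmetic–geometric mean inequality. Since $\|\phi_j\|\|\psi_j\|\le\|\hat K\|\le2$,
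$$|\mathbf u_j||\mathbf v_j|\le2w_j\log\frac2{w_j}\le2w_j\log\frac{2m}\varepsilon+\frac{2\varepsilon}m .$$
Summing over the light features and using (6.6) and (6.7),
$$\frac1{20}\le\frac{128\,m\varepsilon}n\log\frac{2m}\varepsilon+2\varepsilon .$$
Thus $m\log(2m/\varepsilon)\ge c\varepsilon^{-3}$. Either $m\ge\varepsilon^{-3}$ or $\log(2m/\varepsilon)\le5\log(1/\varepsilon)$, and the claim follows in both cases. ∎

### 6.9 Proof of Corollary 1

For (a), use the features of Section 6.7. Each entry has bias at most $3\varepsilon/4$ and is an average of independent terms in $[0,8Q(f)/\varepsilon]$. By Hoeffding's inequality and a union bound, $m=\lceil CQ(f)^2\varepsilon^{-4}\log N\rceil$ features make all $N^2$ deviations at most $\varepsilon/4$ with positive probability. Take the resulting feature vectors as the rows of $H$.

For (b), take an $\varepsilon$-net of the ball of radius $R=\varepsilon^{-1/2}$ in $\mathbb R^{\lceil1/\varepsilon\rceil}$, with $N\le(1+2R/\varepsilon)^{\lceil1/\varepsilon\rceil}$ points. Given $H$, let $\phi(x)$ be the row of the net point nearest to $x$, breaking ties by index. The kernel is $1$-Lipschitz in each argument, so $\phi$ has error at most $3\varepsilon$ on the ball. Theorem 1 completes the proof. ∎
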